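# Extreme Output Variability of Leaky Neurons with Instantaneous Feedback and Poisson Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** The binding neuron keeps each input impulse for a fixed time. With threshold 2, Poisson input and instantaneous feedback, the squared coefficient of variation $c^2$ of its interspike intervals can reach $1+2/e$ (Vidybida 2007). In this paper we find how far this effect extends to higher thresholds, stronger feedback and other laws of forgetting. We consider all *leaky* neurons: deterministic excitatory neurons which are reset by firing and in which an impulse never gains efficacy with age. The input is Poisson, the threshold is $N\ge3$ impulses, and each spike immediately returns $k<N$ impulses. For all $N$ and $k$, the supremum of $1+c^2$ is found up to an absolute constant factor. Its logarithm is $C+O(\ln(2+C))$, where $C$ is the capacity of the Poisson channel with peak power $k$ and dark current $N-k$. A binding neuron comes within a factor 16 of the supremum, whereas the leaky integrator always has $c^2\le32k+1$. For fixed $k$ and $N\to\infty$, the supremum of $c^2-1$ is $(N!)^{-1/k+o(1)}$, and for $k=1$ it is $(2/e+o(1))/N!$. Binding neurons attain both asymptotics.

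**Keywords:** binding neuron · feedback · Poisson process · interspike interval · coefficient of variation · Poisson channel

## 1 Introduction

A neuron turns many input impulses into few output ones. Summation tends to make the output more regular than the input, yet cortical neurons fire very irregularly (Softky and Koch 1993). One way to restore irregularity is to keep some excitation after each spike. This has been studied for the leaky integrate-and-fire (LIF) model with partial reset (Bugmann et al. 1997), and in simulations of neurons with autapses (Guo et al. 2016).

An exactly solvable example is given in (Vidybida 2007). The binding neuron (BN) stores each impulse for a time $\tau$. When $N$ impulses are stored, it fires and clears its memory. In the BN with feedback, the output impulse is stored at once as a new input. For $N=2$ and Poisson input of intensity $\lambda$, the coefficient of variation $c$ of the interspike interval (ISI) satisfies
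$$c^2=1+2\lambda\tau e^{-\lambda\tau}\le1+2/e .$$
Higher thresholds and the LIF model are simulated in that paper, which concludes that a single feedback line can change the firing statistics radically.

Later work treats other input streams (Arunachalam et al. 2013) and delayed feedback at threshold 2 (Shchur and Vidybida 2018). Closest to our setting is (Vidybida 2015), which relates the ISI distributions with and without one instantaneous feedback impulse for a general class of neurons. These works do not determine how the attainable variability depends on the threshold and on the strength of feedback.

We determine this dependence for Poisson input and for the class of leaky neurons defined in Sec. 2. Each spike returns $k$ impulses, so the original construction is the case $k=1$. Theorem 1 gives the largest variability, and the largest gain in firing rate, up to constant factors. Theorems 2 and 3 show that for fixed $k$ the excess over Poisson variability vanishes factorially as the threshold grows. Each upper bound holds for the whole class and is matched by a BN. No ISI density has to be calculated.

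## 2 Leaky Neurons with Feedback

The input is a Poisson stream, and $1/\lambda$ is taken as the unit of time. The *state* of a neuron is the finite multiset of ages of the impulses received since the last firing. Write $\omega\preceq\omega'$ if $\omega'$ is obtained from $\omega$ by adding impulses and by making impulses younger.

A *leaky neuron with threshold $N$* is specified by a Borel set $\mathcal F$ of states with two properties:

1. If $\omega\in\mathcal F$ and $\omega\preceq\omega'$, then $\omega'\in\mathcal F$.
2. No state with fewer than $N$ impulses is in $\mathcal F$, but $N$ impulses of some common positive age form a state of $\mathcal F$.

The neuron fires at the arrival of an input if its state, including that input, is in $\mathcal F$. With *feedback of strength $k$*, the state just after firing consists of $k$ impulses of age 0. Throughout,
$$N\ge3,\qquad 1\le k<N,\qquad j=N-k .$$

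The class contains the BN and the LIF model. It contains every neuron which fires when $\sum y(\text{age})>\theta$, where $y\ge0$ is non-increasing and $y(0+)=y(0)=1$; here $N=\lfloor\theta\rfloor+1$. Linear summation is not required. The class is invariant under rescaling of time, so our bounds cover all input intensities.

Let $X_1,X_2,\dots$ be the input intervals, and put
$$G_n=X_1+\dots+X_n,\qquad \pi_n(s)=e^{-s}\frac{s^n}{n!},\qquad F_n(s)=P(G_n\le s)=\sum_{i\ge n}\pi_i(s).$$
The density of $G_n$ is $\pi_{n-1}$, and $F_n(s)\le s^n/n!$.

Let $h(\omega)$ be the mean time to the next firing from state $\omega$. The two properties imply that firing times have all moments and that $h$ is non-increasing with respect to $\preceq$. Let $M=h(\emptyset)$ be the mean ISI without feedback, and let $m_n$ be the value of $h$ for $n$ impulses of age 0. Put
$$u=M-h\ge0,\qquad \Delta_n=M-m_n .$$
Waiting for the first input gives $\Delta_1=1$ (Vidybida 2015).

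With feedback, the ISIs are independent copies of a variable $T$ with mean $m=m_k\ge j$ and coefficient of variation $c$. The feedback multiplies the firing rate by $M/m$.

## 3 Output Moments for Arbitrary Threshold

### 3.1 Coefficient of variation

Let $\omega_t$ be the state at time $t<T$. By the Markov property,
$$ET^2=2E\int_0^T(T-t)\,dt=2E\int_0^Th(\omega_t)\,dt .$$
Therefore
$$c^2-1=\frac2m(\Delta_k-d),\qquad d=\frac1mE\int_0^Tu(\omega_t)\,dt\ge0. \tag{1}$$
In particular,
$$1+c^2\le 2M/m. \tag{2}$$
This is the usual argument for "new better than used" distributions (Barlow and Proschan 1975).

To estimate $d$, start a copy of the neuron from the empty state at time $t<T$ and give it the same input. Its first firing time $T^t$ is at least $T$. The conditional mean of $T^t-T$ at time $t$ is $u(\omega_t)$.

Write $T=G_\nu$, so that $\nu\ge j$, and $E\nu=m$ by Wald's identity. Let $Y_i=X_{\nu+1-i}$, $1\le i\le j$, be the last input intervals, counted backwards. Put
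$$\sigma_i(y)=\{0,\ y_1,\ y_1+y_2,\ \dots,\ y_1+\dots+y_{i-1}\}.$$
If $t$ lies in the interval corresponding to $Y_i$, the copy has received only $i<N$ impulses by time $T$. It has not fired, and its state is $\sigma_i(Y)$. Thus
$$d=\frac1mE\int_0^T(T^t-T)\,dt\ \ge\ \frac1mE\sum_{i=1}^jY_i\,h(\sigma_i(Y)). \tag{3}$$

The event $\{\nu>a\}$ is independent of $X_{a+1},X_{a+2},\dots$. Hence, for any $\phi\ge0$,
$$E\phi(Y_1,\dots,Y_j)\le\sum_{a\ge0}E\big[1_{\nu>a}\,\phi(X_{a+j},\dots,X_{a+1})\big]=m\,E\phi(X_1,\dots,X_j). \tag{4}$$

### 3.2 Connection with the binding neuron

For $2\le n<N$, let $U_n(s)$ be the mean of $u$ over the following state of $n$ impulses: one has age 0, one has age $s$, and the other ages are independent and uniform on $[0,s]$. The function $U_n$ is non-increasing, and $0\le U_n\le\Delta_n$. A neuron started empty cannot fire at its first $n$ inputs, so
$$EU_n(G_{n-1})=n. \tag{5}$$

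Now start with $k<n$ impulses of age 0 and wait for $n-k$ inputs. The neuron has not fired. Give uniform ages to $k-1$ of its oldest impulses. This can only increase $u$, and it produces the state defining $U_n(G_{n-k})$. Hence
$$\Delta_k\le EU_n(G_{n-k})-(n-k),\qquad k<n<N. \tag{6}$$

Instead, wait for a fixed time $s$. If $G_{N-k}>s$, the neuron has not fired. It holds $k$ impulses of age $s$ and at most $N-k-1$ impulses of uniform ages. Adding impulses and making impulses younger turns this into the state defining $U_{N-1}(s)$. Hence
$$m_k\ge P(G_{N-k}>s)\,\big(M-U_{N-1}(s)\big),\qquad 1\le k<N. \tag{7}$$

Let $\Theta$ be the first moment at which the last $n$ inputs span at most $s$. Then $W_n(s)=E\Theta$ is the mean ISI of the BN with threshold $n$, memory $s$ and no feedback. Let $\sigma$ be the state formed by those $n$ inputs at time $\Theta$. Our neuron, started empty, has either fired by then or is in a state $\succeq\sigma$. So $M\le W_n(s)+Eh(\sigma)$.

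To bound $Eh(\sigma)$, fix $a\ge n$ and condition on $G_1,\dots,G_{a-n+1}$ and $G_a$, with $r=G_a-G_{a-n+1}\le s$. The $n-2$ intermediate arrival times, taken unordered, are independent and uniform. The event $\Theta=G_a$ now says that
$$G_b-G_{b-n+1}>s\quad\text{for } n\le b<a .$$
All the subtracted terms are fixed, so this event is increasing in the intermediate times. The value of $h$ on the last $n$ inputs is decreasing in those times.

By the inequality of Harris (1960), a bounded increasing function and a bounded decreasing function of independent variables have non-positive covariance. So the conditional mean of $h(\sigma)$ on this event is at most $M-U_n(r)\le M-U_n(s)$. Averaging gives $Eh(\sigma)\le M-U_n(s)$. Thus, for every leaky neuron,
$$U_n(s)\le W_n(s). \tag{8}$$

### 3.3 Mean interspike interval of the binding neuron

Independent trials on disjoint windows of length $s$ give
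$$W_n(s)\le s/F_n(s)\le s/\pi_n(s). \tag{9}$$

A sharper estimate uses $P_n=P(\Theta\le2s)$, which is known from scan statistics (Naus 1982). We recall the calculation. Suppose that $[0,s]$ and $[s,2s]$ contain $a<n$ and $b<n$ inputs. As a window of length $s$ slides from the first interval to the second, its count makes $a$ steps down and $b$ steps up in random order. By reflection, it reaches $n$ with probability $\binom{a+b}{n}/\binom{a+b}{a}$. Multiplying by $\pi_a(s)\pi_b(s)$ gives $\pi_n(s)\pi_{a+b-n}(s)$ for $a+b\ge n$. Summation gives
$$P_n=1-(1-F_n(s))^2+\pi_n(s)\,E(n-1-\Pi)_+, \tag{10}$$
where $\Pi$ is Poisson with mean $s$.

Independent trials give $W_n(s)\le2s/P_n$. The union bound gives $P(\Theta\le t)\le(t/s+1)P_n$, and integration gives $W_n(s)\ge s/(2P_n)-s$. Also $W_n(s)\ge n$. Therefore
$$\frac{s}{4P_n}\le W_n(s)\le\frac{2s}{P_n},\qquad s\le n. \tag{11}$$

## 4 Variability for Feedback of Any Strength

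### 4.1 The extremal binding neuron

Put $q(\tau)=P(G_j>\tau)$. The function $1/q(\tau)$ increases continuously from 1 to infinity. The function $W_N(\tau)/j$ is non-increasing, and it is continuous by dominated convergence. By (11) it tends to infinity as $\tau\to0$. So there is a unique $\tau_*$ with
$$\frac1{q(\tau_*)}=\frac{W_N(\tau_*)}{j}=:H. \tag{12}$$
The number $H\ge1$ depends only on $N$ and $k$.

For any leaky neuron, (7), (8) and $W_{N-1}\le W_N$ give
$$M\le W_N(\tau_*)+\frac{m}{q(\tau_*)}=(j+m)H\le2mH .$$
By (2), $1+c^2\le4H$.

Now take the BN with memory $\tau_*$, for which $M=jH$. If $G_j\le\tau_*$, it fires at $G_j$. Otherwise $T>\tau_*$. Hence
$$m\le E\min(G_j,\tau_*)+q(\tau_*)M\le2j .$$

Given $T>\tau_*$, the feedback impulses have expired, and the inputs in $[0,\tau_*]$ form a Poisson sample conditioned to have fewer than $j$ points. Let $T_0$ be the ISI without feedback. Given $T_0>\tau_*$, the sample is conditioned to have fewer than $N$ points. The first sample can be coupled to be a subset of the second. Therefore
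$$E[T\mid T>\tau_*]\ge E[T_0\mid T_0>\tau_*]\ge M .$$
It follows that $ET^2\ge q(\tau_*)M^2=j^2H$. Thus this BN has $M/m\ge H/2$ and $1+c^2\ge H/4$.

### 4.2 Connection with the Poisson channel

It remains to estimate $H$. We write $A\asymp B$ if $A/B$ lies between two positive absolute constants. Put $D(a,t)=a\ln(a/t)-a+t$ and
$$x=\frac je\Big(\frac Nj\Big)^{N/k},\qquad C=x-\frac{jN}{k}\ln\frac Nj,\qquad p=\frac{x-j}{k},\qquad \xi=\max\Big(1,\frac{k}{\sqrt N}\Big). \tag{13}$$
Substitution shows that $D(j,x)=D(N,x)=C$. The expression for $C$ is the capacity, in nats per unit time, of the Poisson channel with dark current $j$ and peak power $k$ (Kabanov 1978; Davis 1980).

The number $x$ is the geometric mean of the uniform distribution on $[j,N]$. The geometric mean is superadditive and does not exceed the arithmetic mean, so $1/e\le p\le1/2$. Since $C=\int_x^N(N-t)\,dt/t$, it follows that
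$$\frac{k^2}{8N}\le C\le\frac{k^2}{N}.$$
Considering $k\le N/2$ and $k>N/2$ separately also gives $1\le N/j\le4\xi^2$.

By monotonicity, $H$ lies between $1/q(\tau)$ and $W_N(\tau)/j$ for every $\tau$. We look for a $\tau$ at which the two are comparable.

*Case $\xi<8$.* Take $\tau=j$. By (9), the two quantities are at most $1/P(G_j>j)$ and $1/P(G_N\le N-k)$. Both are bounded, by the central limit theorem for large $N$ and trivially for the finitely many other cases. So $H\asymp1$.

*Case $\xi\ge8$.* Let $j+k/4\le\tau\le N-k/4$, so that $\tau\ge N/4$. Comparison with a geometric series gives $F_N(\tau)\le4N\pi_N(\tau)/k\le k\pi_N(\tau)$. Also $k/8\le E(N-1-\Pi)_+\le2k$. By (10) and (11),
$$W_N(\tau)\asymp\frac{N}{k\,\pi_N(\tau)}.$$

In the sum $q(\tau)=\sum_{i<j}\pi_i(\tau)$, the ratios $\pi_{i-1}/\pi_i=i/\tau$ are at most $1-k/(4N)$. On the other hand, for integers $0\le r\le N/(4k)$ we have $\pi_{j-1-r}/\pi_{j-1}\ge1-2kr/N\ge1/2$. So $q(\tau)\asymp(N/k)\pi_{j-1}(\tau)\asymp(j/k)\pi_j(\tau)$.

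Stirling's formula gives $\pi_a(\tau)\asymp a^{-1/2}e^{-D(a,\tau)}$. Hence
$$\frac1{q(\tau)}\asymp\alpha\,e^{D(j,\tau)},\qquad \frac{W_N(\tau)}j\asymp\beta\,e^{D(N,\tau)},\qquad \alpha=\frac k{\sqrt j},\quad \beta=\frac{N^{3/2}}{jk}.$$

Choose $\tau=x+y$ with $y=(x/k)\ln(\beta/\alpha)$. Since $\beta/\alpha=\xi^{-2}\sqrt{N/j}$ lies in $[\xi^{-2},1]$, we have $|y|\le2(N/k)\ln\xi\le\min(k/10,\sqrt N)$. So this $\tau$ is in the permitted range. In that range the second derivatives of $D(j,\cdot)$ and $D(N,\cdot)$ are at most $16/N$. Taylor's formula gives
$$D(j,\tau)=C+p\ln\frac\beta\alpha+O(1),\qquad D(N,\tau)=C-(1-p)\ln\frac\beta\alpha+O(1).$$
Both quantities are therefore comparable to $e^C\alpha^{1-p}\beta^p$. Together with Sec. 4.1, this proves the following statement.

**Theorem 1.** *Let $N\ge3$ and $1\le k<N$. Every Poisson-driven leaky neuron with threshold $N$ and instantaneous feedback of strength $k$ satisfies*
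$$M/m\le2H,\qquad 1+c^2\le4H .$$
*The BN with memory $\tau_*$ satisfies*
$$M/m\ge H/2,\qquad 1+c^2\ge H/4 .$$
*In the notation (13), uniformly in $N$ and $k$,*
$$H\asymp e^{C}\,\xi^{1-2p}\,(N/j)^{(1+p)/2}. \tag{14}$$
*In particular, $\ln H=C+O(\ln(2+C))$.*

For the strongest feedback, $k=N-1$, formula (14) becomes $H\asymp N^{1/(2e)}e^{N/e}$.

### 4.3 Weak feedback

Let $k\le\sqrt N$. The function $U_{N-1}$ is non-increasing, with values in $[0,M]$. By (5), (6) and $\pi_i(s)\le i^{-1/2}$,
$$\Delta_k\le k+M\sup_s\big(F_{j-1}(s)-F_{N-2}(s)\big)\le k+\frac{M(k-1)}{\sqrt{j-1}} .$$
Here $M\ge N$, and $M/m$ is bounded by Theorem 1. So (1) gives, for every leaky neuron,
$$c^2\le1+O(k/\sqrt N). \tag{15}$$

## 5 Feedback of Fixed Strength at High Threshold

In this section $k$ is fixed and $N$ is large. The letter $K$ denotes constants which may change from line to line. They may depend on $k$ and on the number $\varepsilon$ below. All estimates are uniform over the neurons.

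### 5.1 Any fixed number of impulses

By (1), $c>1$ requires $\Delta_k>d$. We show that this is possible only when $M$ is factorially large.

*Lower bound for $d$.* Let $n\le j$. For $i\le n$ we have $h(\sigma_i)\ge m_n$. By (4),
$$P(Y_1+\dots+Y_n\le s)\le M(es/n)^n .$$
Choose $s$ so that the right side equals $1/2$. Then (3) gives
$$d\ge\frac{m_n}{M}\,\frac{n}{2e}\,(2M)^{-1/n}. \tag{16}$$

To control $m_n/M$, let $\ell=N-1-n\ge1$. A Poisson variable with integer mean $\ell$ has median $\ell$, so $P(G_{\ell+1}>\ell)\ge1/2$. Also $\pi_{N-1}(\ell)\ge(\ell/N)^n/(3\sqrt\ell)$. Use (7)–(9) with $n$ in place of $k$ and with $s=\ell$. This gives
$$m_n\ge M/4\quad\text{whenever}\quad M\ge B_n:=6N^{3/2}\Big(\frac{N}{N-1-n}\Big)^n. \tag{17}$$

*Upper bound for $\Delta_k$.* Let $k<n<N$, $\rho=\Delta_n^{1/(n-1)}$ and $s=n/(e\rho)$. Split the expectation in (6) at $G_{n-k}=s$. The part below $s$ is at most
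$$\Delta_n\frac{s^{n-k}}{(n-k)!}\le e\,(e\rho)^{k-1},$$
because $n^{n-k}/(n-k)!\le e^n$. Above $s$, the density of $G_{n-k}$ is at most $(n/s)^{k-1}$ times that of $G_{n-1}$. By (5), that part is at most $n(e\rho)^{k-1}$. Hence
$$\Delta_k\le(n+e)\,e^{k-1}\,\Delta_n^{(k-1)/(n-1)} .$$

This holds for all pairs $k<n<N$, and we use it twice. Put $r=\lceil\ln N\rceil$. The pair $(r,N-1)$ gives $\Delta_r^{1/(r-1)}\le KM^{1/(N-2)}$. The pair $(k,r)$ then gives
$$\Delta_k\le K\ln N\cdot M^{(k-1)/(N-2)}. \tag{18}$$

*Comparison of the two bounds.* Fix $0<\varepsilon<1/2$, and put $n_0=\lfloor\sqrt N\rfloor$, $n_1=\lfloor(1-\varepsilon)N\rfloor-1$. Let $n$ be the largest integer in $(n_0,n_1]$ with $M\ge B_n$, or $n=n_0$ if there is none. Then $m_n\ge M/K$. This follows from (17) in the first case, and from Theorem 1 with feedback strength $n_0$ in the second.

Suppose $n<n_1$. Then $M<B_{n+1}\le6N^{3/2}\varepsilon^{-n-1}$, so $M^{1/n}\le K$. Now (16) gives $d\ge\sqrt N/K$, while (18) gives $\Delta_k\le K\ln N$. So $c<1$ for large $N$.

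Therefore $c>1$ implies $M\ge B_{n_1}$ and
$$\frac NK\,M^{-1/n_1}\le d<\Delta_k\le K\ln N\cdot M^{(k-1)/n_1}.$$
Thus $\ln M\ge(1-\varepsilon-o(1))\,k^{-1}N\ln N$. By (1), (18) and $m\ge M/K$, we have $c^2-1\le K\ln N\cdot M^{-1+o(1)}$. Since $\varepsilon$ is arbitrary,
$$c^2-1\le(N!)^{-1/k+o(1)} .$$

*An example attaining the bound.* Take a BN with memory $\tau$. In (3), $T^t=T$ for $t<T-\tau$. For other $t$, the conditional mean of $T^t-T$ at time $T$ is at most $M$. By Theorem 1, $d\le\tau M/m\le K_1\tau$, where $K_1$ does not depend on $\tau$ or $N$.

Next, $m\le\tau+(1-F_j(\tau))M$, so $\Delta_k\ge MF_j(\tau)-\tau$. With a single feedback impulse, the last $N-1$ intervals of an ISI sum to at most $\tau$. So (4) gives $M\ge m_1\ge1/F_{N-1}(\tau)$. Comparison of the densities on $[0,\tau]$ gives $F_j(\tau)/F_{N-1}(\tau)\ge(j/\tau)^{k-1}$. Therefore
$$\Delta_k-d\ge(j/\tau)^{k-1}-(K_1+1)\tau .$$
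Choose $\tau^k=j^{k-1}/(K_1+2)$, which makes the right side equal to $\tau$. By (1) and (9),
$$c^2-1\ge\frac{2\tau}{M}\ge2\pi_N(\tau)=(N!)^{-1/k}e^{O(N)} .$$
We have proved:

**Theorem 2.** *Fix $k\ge1$ and let $N\to\infty$. Over Poisson-driven leaky neurons with threshold $N$ and instantaneous feedback of strength $k$,*
$$\sup\,(c^2-1)=(N!)^{-1/k+o(1)} .$$
*The same holds for the supremum over binding neurons alone.*

### 5.2 A single impulse

For $k=1$ we find the leading constant. Here $j=N-1$ and $c^2-1=2(1-d)/m$. For the upper bound we may assume $d<1$.

*The mean ISI is at least of order $(N-1)!$.* Section 5.1 with $\varepsilon=1/3$ shows that $M\ge B_{n_1}$, where $n_1\ge N/2$. Whenever $M\ge B_n$, (16), (17) and $d<1$ imply $2M>(n/(8e))^n$. For $N/2\le n\le N-102$ and large $N$,
$$\Big(\frac n{8e}\Big)^n\ge\Big(\frac N{44}\Big)^n\ge12N^{3/2}\Big(\frac N{100}\Big)^{n+1}\ge2B_{n+1}.$$
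By induction, $2M>(n/(8e))^n$ holds for $n=N-101$. Hence $M\ge N!/9^N$ for large $N$.

By (8) and (9), it follows that $U_{N-1}(10)\le M/N^2$. Put $\eta_i=h(\sigma_i)/M$. Then (7) gives, for $1\le i\le N-1$,
$$1\ge\eta_i\ge\frac{m_i}{M}\ge a_i:=(1-N^{-2})\big(1-F_{N-i}(10)\big).$$
Since $\sum_{l\ge1}F_l(10)=10$, we have $\sum_i(1-a_i)\le11$, and $\prod_ia_i\ge1/K_0$ for an absolute constant $K_0$. In particular $a_i\ge1/K_0$, and any subvector of $(a_iX_i)$ has density at most $K_0$.

Put $A_i=a_1X_1+\dots+a_iX_i$ and $Z=\sum_{i<N}X_i\eta_i(X)$. Then $A_{N-1}\le Z\le G_{N-1}$. By (3) and (4), for any $b\ge1$,
$$0<1-d\le1-b+m\,E(b-Z)_+\le1-b+mK_0\,\frac{b^N}{N!}. \tag{19}$$
Taking $b=1+1/N$ gives $m\ge(N-1)!/(eK_0)$.

*The leading term.* Take $b=1$ in the middle expression of (19). This gives
$$c^2-1\le2E(1-G_{N-1})_++2\sum_{i<N}J_i,\qquad J_i=E\big[X_i(1-\eta_i);\,A_{N-1}\le1\big].$$
The first expectation is
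$$E(1-G_{N-1})_+=\int_0^1(1-s)\,e^{-s}\frac{s^{N-2}}{(N-2)!}\,ds=\frac{1+o(1)}{e\,N!}. \tag{20}$$

Integration over the simplex gives $N!\,J_{N-l}\le K_0^2\,(N^{-2}+F_l(10))$. As $F_l(10)$ is summable, it suffices to prove $N!\,J_{N-l}\to0$ for each fixed $l\ge1$.

Put $i=N-l$ and $\delta=N^{-9/10}$. The factor $\eta_i$ depends only on $X_1,\dots,X_{i-1}$. Integrating out the other variables gives
$$J_i\le K_0^2\,E\big[(1-\eta_i)(1-A_{i-1})_+^{\,l+1}\big].$$
Consider the event that $A_{i-1}<1-\delta$, or that $A_{i-1}\le1$ and $X_r>\delta$ for some $r<i$. Its probability is at most
$$K_0N\,\frac{(1-\delta/K_0)^{i-1}}{(i-1)!}=o(1/N!).$$
Outside this event, the integrand vanishes unless $1-\delta\le A_{i-1}\le1$ and $1-\delta\le G_{i-1}\le1+11\delta$. So the remaining contribution to the expectation is at most
$$\frac{\delta^2}{M}\int_{1-\delta}^{1+11\delta}U_i(s)\,\pi_{i-2}(s)\,ds .$$
By (8), (10) and (11), on this interval
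$$U_i(s)\,\pi_{i-2}(s)\le\frac{2s\,\pi_{i-2}(s)}{(i-1-s)\,\pi_i(s)}\le3N$$
for large $N$. The contribution is thus $O(N\delta^3/M)=O(N^{-7/10}/N!)$. This proves $c^2-1\le(2/e+o(1))/N!$.

*An example attaining the bound.* Take the BN with $\tau=1$, and put $R_a=X_{a+1}+\dots+X_{a+N-1}$. Let $a_*$ be the first $a\ge0$ with $R_a\le1$. Then $\nu=a_*+N-1$.

In (3), $T^t=T$ for $t<T-R_{a_*}$. For later $t$, the copy holds a fresh impulse at time $T$, so its mean remaining time is at most $m$. Hence $d\le ER_{a_*}$, and
$$c^2-1\ge\frac2m\,E(1-R_{a_*}).$$

Since $\{\nu>a\}$ is independent of $R_a$,
$$m\,E(1-G_{N-1})_+=E\sum_{a<\nu}(1-R_a)_+=E(1-R_{a_*})+\sum_{i=1}^{N-2}E(1-R_{a_*+i})_+ .$$
As in (4), the $i$-th term of the last sum is at most $m\,E[1_{R_0\le1}(1-R_i)_+]$. Conditioning on the sum $s$ of the intervals common to $R_0$ and $R_i$ gives
$$E[1_{R_0\le1}(1-R_i)_+]\le\int_0^1\frac{s^{N-2-i}}{(N-2-i)!}\,\frac{(1-s)^{2i+1}}{i!\,(i+1)!}\,ds=\frac{\binom{2i+1}{i}}{(N+i)!}\le\frac{(4/N)^i}{N!}.$$
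These bounds sum to $o(1/N!)$. With (20), we obtain $c^2-1\ge(2/e-o(1))/N!$. We have proved:

**Theorem 3.** *Over Poisson-driven leaky neurons with threshold $N$ and one instantaneous feedback impulse,*
$$\sup\,(c^2-1)=\frac{2+o(1)}{e\,N!},\qquad N\to\infty .$$
*The BN with $\lambda\tau=1$ attains this asymptotic value.*

## 6 Comparison with the Leaky Integrator

In the LIF model, the potential jumps by 1 at each input and decays with time constant $\tau_M$. The neuron fires when the potential exceeds $\theta\ge k$, and feedback resets the potential to $k$. For $k=1$ we have $M/m=1+1/m\le2$, so assume $k\ge2$.

Suppose first that $\tau_M\le2k$. Let $S$ be the mean time for the potential to pass from $k-1$ to a value above $k$. With the same input, the increment of the potential is larger when its initial value is smaller. So passing from any $v\le k-1$ to a value above $v+1$ takes mean time at most $S$. Hence $M\le kS+m$.

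After firing, the potential decays to $k-1$ before the next input with probability $(1-1/k)^{\tau_M}\ge1/16$. Hence $m\ge S/16$, and $M\le(16k+1)m$.

Now suppose that $\tau_M>2k$. The mean drift $1-v/\tau_M$ is at least $1/2$ for $v\le k$, and the overshoot of level $k$ is at most 1. By optional stopping, the mean time to exceed $k$ from rest is at most $2(k+1)$. So $M\le2(k+1)+m\le(2k+3)m$. Together with (2), this gives:

**Proposition 4.** *For the Poisson-driven LIF neuron with instantaneous feedback of strength $k\le\theta$, at every threshold, time constant and input intensity,*
$$M/m\le16k+1,\qquad c^2\le32k+1 .$$

## 7 Conclusions

We have found the limits of the variability which instantaneous feedback can produce in Poisson-driven leaky neurons.

- With one impulse, the excess $2/e$ of the threshold-2 BN has no counterpart at high thresholds. The best possible excess is asymptotically $2/(e\,N!)$.
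- Any fixed number of impulses gives a factorially small excess, and $k=o(\sqrt N)$ impulses give a vanishing one.
- The attainable variability is unbounded exactly when $k/\sqrt N$ is unbounded. The supremum of $1+c^2$ then grows as $e^{C}$, up to a power of $C$.

The BN is within a factor 16 of the best leaky neuron, measured by $1+c^2$, for all $N\ge3$ and $k<N$. When $k$ is proportional to $N$, its variability can be exponentially large in $N$, while that of the LIF model cannot. Thus the similarity between the two models seen in the simulations of (Vidybida 2007) does not extend to strong feedback.

## 8 Discussion

The appearance of channel capacity can be interpreted as follows. A BN with $j<\tau<N$ alternates between bursts and silence. A burst ends when fewer than $j$ inputs arrive within time $\tau$, which has probability roughly $e^{-D(j,\tau)}$. Silence ends when $N$ inputs arrive within time $\tau$, which has probability roughly $e^{-D(N,\tau)}$. Large variability needs both events to be rare, and the best $\tau$ equalizes the two exponents. The same equation determines the optimal mean output intensity of the Poisson channel. Inequalities (7) and (8) show that no other law of forgetting improves on this compromise by more than a constant factor.

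The assumption that impulses lose efficacy with age cannot be dropped from Theorem 3. Consider a neuron which fires once it has received at least $N$ impulses, some two of which arrived within $\tau$ of each other. Additional impulses still only help it. With $k=1$, its ISI is $T=\max(T',G_{N-1})$, where $T'$ is the ISI of the threshold-2 BN with feedback. Put $g=1-e^{-\tau}$. By (Vidybida 2007), $ET'=1/g$ and $ET'^2=2(1+\tau e^{-\tau})/g^2$. The index of the first short interval is geometric with parameter $g$, so $ET\le1/g+gN^2/2$. For $\tau=1/(2N^2)$ this yields $c^2-1\ge(1/2-o(1))N^{-2}$, far above $1/N!$.

Two questions remain open here. One is the best constant in Theorem 1. The other is the true decay rate of $\sup(c^2-1)$ when $k\to\infty$ with $k=o(\sqrt N)$, for which we have proved only the upper bound (15).
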